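# The Value of Knowing the Release Times in Real-Time Random-Order Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the real-time random-order model of Borodin, Karavasilis and Zhang, an adversary fixes $n$ release times, and the other job parameters are assigned to them by a random permutation. We ask what it is worth to know this *timetable* of release times in advance. We consider one machine, arbitrary lengths and weights, and randomized algorithms that know $n$ and have no computational restrictions. The benchmark is the expected weight of an optimal non-preemptive schedule.

With a known timetable, the optimal competitive ratio for weighted throughput maximization is $\Theta(\log\log n)$. The upper bound allows arbitrary slacks and uses no preemption. The lower bound holds even for interval selection with revoking. Known periodic timetables admit a constant ratio. With a hidden timetable, the optimal ratio for weighted interval selection is $\Theta(\log n)$ with revoking and $\Theta(\log^2 n/\log\log n)$ without it.

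## 1 Introduction

In real-time scheduling, an algorithm learns about each job at its release time, and an adversary chooses the entire input. In the random-order model (ROM), the adversary chooses the input items but not their order. Borodin, Karavasilis and Zhang [7] combine the two models by keeping the release times fixed and permuting everything else. They obtain constant competitive ratios for restricted instances, such as those with equal lengths, unit weights, or C-benevolent or D-benevolent weights.

Their motivating examples include periodic requests and data centers that receive batches at known times. In these examples the scheduler knows *when* work will come, but not *what* it will be. However, none of the algorithms in [7] uses future release times. This leads to our question: how much does knowing the timetable help?

We answer the question for arbitrary lengths and weights. Consider interval selection with revoking, where the ratio under adversarial order is logarithmic. It remains logarithmic if we provide only the timetable, or only random order. If we provide both, it drops to $\Theta(\log\log n)$, and revoking is no longer needed.

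### 1.1 Our Results

Table 1 gives the optimal ratios for weighted interval selection. Throughout the paper, algorithms are randomized and know $n$.

| Order | Timetable | Without revoking | With revoking |
|---|---|---|---|
| Adversarial | Hidden or known | $\Theta(n)$ | $\Theta(\log n)$ |
| Random | Hidden | $\boldsymbol{\Theta(\log^2 n/\log\log n)}$ (Thm. 11) | $\boldsymbol{\Theta(\log n)}$ (Thm. 10) |
| Random | Known | $\boldsymbol{\Theta(\log\log n)}$ (Thms. 6, 9) | $\boldsymbol{\Theta(\log\log n)}$ (Thms. 6, 9) |
| Random | Known and periodic | $\boldsymbol{\Theta(1)}$ (Thm. 7) | $\boldsymbol{\Theta(1)}$ (Thm. 7) |

*Table 1. Our results are in bold. The first row is justified in Remark 12. It is included for comparison, and we do not claim it as new.*

The last two rows also hold for general weighted throughput, in which every job has its own slack. Our throughput algorithm solves offline instances exactly, so we make no claim about its running time.

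To the best of our knowledge, these are the first bounds specific to this model for unrestricted lengths and weights. Under adversarial order, Bachmann et al. [4] prove a linear lower bound without revoking, and Canetti and Irani [9] rule out a constant ratio with revoking. Borodin, He and Mottu [6] study a different kind of foresight under adversarial order. In their model whole jobs are announced before release, and they obtain constant ratios for C-benevolent weights and for equal lengths.

Several secretary problems are closely related. When intervals arrive in random order together with their locations, the weighted problem has nearly logarithmic lower bounds (Im and Wang [15], Göbel et al. [14]). In the temp secretary problem of Fiat et al. [12], the release times are themselves random. For that problem, Kesselheim and Tönnis [17] obtain a constant ratio for varying lengths that are short relative to the horizon. Our timetables are adversarial, so some positions may matter much more than others, and we cannot spend a constant fraction of the input on sampling. The same difficulty appears in the discounted secretary problem of Babaioff et al. [3].

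## 2 Preliminaries

**Input:** A timetable $r_1\le\dots\le r_n$ and a multiset of $n$ *profiles* $(p,s,w)$, with length $p>0$, slack $s\ge0$ and weight $w\ge0$. The profiles are put in a uniformly random order $X_1,\dots,X_n$. Job $t$ has profile $X_t=(p_t,s_t,w_t)$ and is revealed at time $r_t$.

**Output:** A schedule on one machine. Job $t$ may start at any time $\sigma\in[r_t,r_t+s_t]$ and then occupies $[\sigma,\sigma+p_t)$. Completed jobs must occupy disjoint intervals.

**Objective:** To maximize the total weight of completed jobs.

*Interval selection* is the case where all slacks are zero. An algorithm with *revoking* may abort its running job, which is then lost. A *known* timetable is given at the start, whereas a *hidden* timetable is learned only as jobs arrive. Jobs released together are seen together, although our algorithms simply handle them in index order.

Let $\mathrm{Opt}$ be the largest weight of a non-preemptive schedule for the realized jobs. An algorithm is $\rho$-competitive if $\mathbb E[\mathrm{Opt}]\le\rho\,\mathbb E[\mathrm{Alg}]$ on every instance with $n$ jobs. If $\mathbb E[\mathrm{Opt}]\le\sum_i c_i\,\mathbb E[\mathrm{Alg}_i]$, then running $\mathrm{Alg}_i$ with probability proportional to $c_i$ is $(\sum_i c_i)$-competitive. We call this *mixing* the algorithms.

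We treat the profiles as distinct objects. Ties in length or weight are broken by independent random keys attached to the profiles. The *class* of a profile with $w>0$ is $\lfloor\log w\rfloor$, where $\log$ has base 2. The largest weight is $w_{\max}$. Our lower bounds use zero weights as padding, but sufficiently small positive weights would serve as well.

**Fact 1** (the secretary problem [13]). *There is an algorithm $\mathrm{Best}$ that needs only $n$, starts at most one job, does so at that job's release time, and satisfies $\mathbb E[\mathrm{Best}]\ge w_{\max}/e$.*

**Lemma 2.** *Suppose that we choose a timetable and a distribution $\mu$, possibly at random, and then draw the $n$ profiles independently from $\mu$. If $\mathbb E[\mathrm{Opt}]\ge a$ and every deterministic algorithm has $\mathbb E[\mathrm{Alg}]\le b$, then no randomized algorithm has ratio below $a/b$.*

*Proof.* Given the timetable, $\mu$ and the multiset drawn, the order is uniform. Hence a $\rho$-competitive algorithm satisfies $a\le\rho b$, by averaging over the instance and over its coins. ∎

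## 3 Throughput Maximization with a Known Timetable

### 3.1 Definitions and Notation

Partition the indices into consecutive *blocks* $B_1,\dots,B_m$. A block preceded by $a$ indices has size $\lfloor a/4\rfloor+1$, except that the last block may be smaller. Then $m\le 2+\log_{5/4}n$. Set $\Lambda=1+\ln m$.

Let $z_k$ be the first release time in $B_k$, and let $z_{m+1}=\infty$. The $k$th *segment* is $Z_k=[z_k,z_{k+1})$, which may be empty. Fix an optimal schedule. Each of its jobs $t\in B_k$ is of exactly one of three kinds:

- *local*, if it runs inside $Z_k$;
- *deferred*, if it runs inside some $Z_j$ with $j>k$;
- *crossing*, if it meets at least two segments.

Write $\mathrm{Opt}=\mathrm{Opt}_{\rm loc}+\mathrm{Opt}_{\rm def}+\mathrm{Opt}_{\rm cr}$ accordingly. We give one algorithm for each kind. Cutting time into segments is familiar from offline throughput algorithms [10]. Here there are fewer than $m$ crossing jobs, but they may carry most of the weight.

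### 3.2 Local Jobs

Since we know the timetable, we can rehearse a block, with old profiles standing in for the block's other jobs. Following the optimum of a sampled instance is an idea from secretary matching [16], and samples play a similar role in [2]. Slack creates an extra difficulty, because a waiting job can be blocked by one that arrives after it. We handle this by comparing each pair of rehearsals with a conditionally independent pair.

**Lemma 3.** *Let $B$ consist of $b$ consecutive indices preceded by $a\ge4(b-1)$ indices, and let $Z$ be a fixed interval of time. Let $V$ be the largest weight of a schedule of jobs from $B$ inside $Z$. Given the timetable, a non-preemptive algorithm can obtain expected weight at least $\mathbb E[V]/8$ while running only jobs from $B$ inside $Z$.*

*Proof.* For an injection $\varphi$ from $B$ into the profiles, let $S(\varphi)$ be an optimal schedule inside $Z$ of the jobs $(r_t,\varphi(t))_{t\in B}$, chosen by a fixed rule. Let $P=\{X_1,\dots,X_a\}$.

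> **Algorithm 1.** On the arrival of job $t\in B$:
> 1. Set $\varphi_t(t)=X_t$. On $B\setminus\{t\}$, let $\varphi_t$ be a fresh uniformly random injection into $P$.
> 2. If $S(\varphi_t)$ runs $t$, then with probability $1/4$ *propose* $t$ for the same time interval.
> 3. When a proposed interval begins, start its job if the machine is free.

Let $w_t(\varphi)$ be the weight of $\varphi(t)$ if $S(\varphi)$ runs $t$, and zero otherwise. Let $c_{tj}(\varphi,\psi)$ indicate that $S(\varphi)$ starts $t$ at a moment when $S(\psi)$ is running $j$. Since $S(\psi)$ is feasible, $\sum_j c_{tj}(\varphi,\psi)\le1$.

Each $\varphi_t$ is a uniform injection into all $n$ profiles, so $\sum_t\mathbb E[w_t(\varphi_t)]=\mathbb E[V]$. A proposed job fails only if another proposed interval contains its start time. Therefore
$$\mathbb E[\mathrm{Alg}]\ge\frac14\mathbb E[V]-\frac1{16}\sum_{t\ne j}\mathbb E\big[w_t(\varphi_t)\,c_{tj}(\varphi_t,\varphi_j)\big].\tag{1}$$

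Fix $t\ne j$. The set $Q=P\cup\{X_t,X_j\}$ is a uniformly random set of $a+2$ profiles. Given $Q$, the pair $(\varphi_t,\varphi_j)$ is uniform over the pairs of injections $\varphi,\psi:B\to Q$ with $\varphi(t)\notin\psi(B)$ and $\psi(j)\notin\varphi(B)$. Put $c=b-1$. Two *independent* uniform injections into $Q$ satisfy these conditions with probability
$$\frac{a+1}{a+2}\Big(1-\frac{c}{a+1}\Big)^2\ge\frac{(3c+1)^2}{(4c+1)(4c+2)}\ge\frac12 .$$

Thus the $(t,j)$ term of the sum in (1) is at most $2\,\mathbb E[w_t(\varphi)c_{tj}(\varphi,\psi)]$, where $\varphi$ and $\psi$ are independent uniform injections into one random set of $a+2$ profiles. This distribution does not depend on $(t,j)$. Summing first over $j$ and then over $t$ bounds the sum by $2\,\mathbb E[V]$, which proves the lemma. ∎

The algorithm $\mathrm{Local}$ applies Lemma 3 to every pair $(B_k,Z_k)$. The segments are disjoint, so $\mathbb E[\mathrm{Opt}_{\rm loc}]\le8\,\mathbb E[\mathrm{Local}]$.

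### 3.3 Deferred Jobs

At the start of each nonempty segment $Z_k$, all jobs in $B_1,\dots,B_{k-1}$ are known. The algorithm $\mathrm{Defer}$ takes those it has not yet run and executes an optimal schedule of them inside $Z_k$. This is the machine-by-machine greedy rule of Bar-Noy et al. [5], with segments in place of machines.

**Lemma 4.** *For every order of the profiles, $\mathrm{Opt}_{\rm def}\le2\,\mathrm{Defer}$.*

*Proof.* The deferred jobs that $\mathrm{Defer}$ runs at some point have total weight at most $\mathrm{Defer}$. The remaining deferred jobs in $Z_k$ form a schedule that was available at time $z_k$, so $\mathrm{Defer}$ gains at least their weight in $Z_k$. ∎

### 3.4 Crossing Jobs

We treat the $m$ segments as resources. We use the exponential prices of Awerbuch, Azar and Plotkin [1] with a primal-dual analysis as in [8]. The scale of the weights is unknown, so we rescale the prices whenever a heavier job appears. The total cost of rescaling will be at most $\Lambda w_{\max}$, which $\mathrm{Best}$ can pay for.

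For a job $t$ of positive weight and a segment $Z_k$, let $\sigma=\max(r_t,z_k)$. If $\sigma\in Z_k$ and $\sigma\le r_t+s_t$, we call $o=(t,k)$ an *option* with interval $[\sigma,\sigma+p_t)$. Its *range* is $C_o=\{k,\dots,k'\}$, where $Z_{k'}$ is the last segment that meets this interval. Options are processed at their start times, so $k$ never decreases.

> **Algorithm 2 (Cross).** Initially $W$ and all $y_j,\pi_j,u_t$ are zero. For each option $o=(t,k)$:
> 1. Set $W\gets\max(W,w_t)$, and set $\pi_j\gets We^{y_j}/m$ for all $j\ge k$.
> 2. Let $x_o$ be the largest $x\in[0,1-u_t]$ with $e^x\sum_{j\in C_o}\pi_j\le w_t$. If there is none, let $x_o=0$.
> 3. Add $x_o$ to $u_t$. For each $j\in C_o$, add $x_o$ to $y_j$ and multiply $\pi_j$ by $e^{x_o}$.
> 4. Propose $o$ with probability $x_o/(2\Lambda)$. If $o$ is proposed, the machine is free and $t$ has not been run, start $t$.

**Lemma 5.** *For every order of the profiles, $\mathrm{Opt}_{\rm cr}\le12\Lambda\,\mathbb E[\mathrm{Cross}]+2\Lambda w_{\max}$.*

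*Proof.* We first show that before and after processing an option $(t,k)$,
$$e^{y_j}\le\frac{m}{j-k+1}\qquad\text{for all }j\ge k.\tag{2}$$
This is clear if $y_j=0$. Otherwise, consider the moment just after the last option $o'$ that increased $y_j$. Every range processed so far begins at an index at most $k$, so any such range containing $j$ contains all of $k,\dots,j$. At that moment, therefore,
$$(j-k+1)e^{y_j}\le\sum_{i\in C_{o'}}e^{y_i}\le m.$$
The last inequality follows from Step 2, since the weight of $o'$ is at most $W$. This proves (2).

Let $F=\sum_{o=(t,k)}w_tx_o$, which does not depend on the coins. A proposed option $(t,k)$ can fail only if an earlier proposed option belongs to job $t$ or has $k$ in its range. By (2), this has probability at most $(u_t+y_k)/(2\Lambda)\le1/2$. Hence $F\le4\Lambda\,\mathbb E[\mathrm{Cross}]$.

Prices never decrease. By (2), $\sum_{j\ge k}e^{y_j}/m\le\Lambda$, so Step 1 increases $\sum_j\pi_j$ by at most $\Lambda$ times the increase in $W$. Step 3 increases it by at most $(1-e^{-x_o})w_t\le x_ow_t$. The final prices thus satisfy $\sum_j\pi_j\le F+\Lambda w_{\max}$.

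Now let $t$ be a crossing job whose interval in the optimal schedule starts in $Z_k$ and last meets $Z_{k''}$, where $k''>k$. Then $o=(t,k)$ is an option and $C_o\subseteq\{k,\dots,k''\}$. After $o$ is processed, either $u_t=1$ or $\sum_{j\in C_o}\pi_j\ge w_t$. The final values therefore satisfy
$$w_t\le w_tu_t+\sum_{j=k}^{k''}\pi_j .$$
Crossing jobs are disjoint, so each index belongs to at most two of the sets $\{k,\dots,k''\}$. Summing gives $\mathrm{Opt}_{\rm cr}\le F+2(F+\Lambda w_{\max})$, and the lemma follows. ∎

### 3.5 Competitive Ratio

**Theorem 6.** *With a known timetable, weighted throughput maximization in the real-time ROM has a randomized non-preemptive algorithm with ratio at most $28+18\ln(2+\log_{5/4}n)=O(\log\log n)$.*

*Proof.* By Fact 1 and Lemmas 3–5,
$$\mathbb E[\mathrm{Opt}]\le8\,\mathbb E[\mathrm{Local}]+2\,\mathbb E[\mathrm{Defer}]+12\Lambda\,\mathbb E[\mathrm{Cross}]+2e\Lambda\,\mathbb E[\mathrm{Best}].$$
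Mixing the four algorithms gives ratio at most $10+18\Lambda$. ∎

**Theorem 7.** *With a known periodic timetable $r_t=r_1+(t-1)\delta$, weighted throughput maximization in the real-time ROM has a randomized non-preemptive $40$-competitive algorithm.*

*Proof.* Let $B$ be the last $b=\lceil n/5\rceil$ indices, and let $Z$ be the whole time axis. Since $n-b\ge4(b-1)$, Lemma 3 applies. All sets of $b$ consecutive jobs have the same expected optimum, and five such sets cover the input. Hence $\mathbb E[\mathrm{Opt}]\le5\,\mathbb E[V]$. ∎

## 4 A Matching Lower Bound for Known Timetables

We show that a known timetable can conceal an adversarial-order instance with about $\log n/\log\log n$ time steps. The instance we conceal is in the spirit of Canetti and Irani [9]. We need it to lie on a small integer grid, so we give a direct proof.

### 4.1 Random Gaps

Fix $K\ge1$ and let $M=2^K$. For $1\le i\le K$, an interval of *type $i$* has length $4^i$ and weight $2^i$. Let $\Delta_1,\dots,\Delta_M$ be independent, with $\Pr[\Delta_j=4^i]=2^{-i}$ for $1\le i\le K$ and $\Pr[\Delta_j=1]=2^{-K}$. Set $\tau_1=0$ and $\tau_{j+1}=\tau_j+\Delta_j$. The random instance $\mathcal I$ releases one interval of each type at each of the times $\tau_1,\dots,\tau_M$.

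An interval of $\mathcal I$ is *matching* if it equals some $[\tau_j,\tau_{j+1})$. The matching intervals are disjoint, and their expected total weight is $KM$.

**Lemma 8.** *Every real-time algorithm with revoking that is not told the future gaps gains expected weight at most $4M$ on $\mathcal I$.*

*Proof.* If the algorithm is running an interval of type $i$ after its decisions at $\tau_j$, credit that interval with $2^{-i}\min(\Delta_j,4^i)$. The gap $\Delta_j$ is independent of these decisions, and
$$\mathbb E[\min(\Delta_j,4^i)]\le1+\sum_{l=1}^{i}2^l+4^i\sum_{l>i}2^{-l}\le3\cdot2^i .$$
So the expected total credit is at most $3M$.

A completed interval of type $i$ that ends by $\tau_{M+1}$ is credited for gaps of total length at least $4^i$. Its credit is therefore at least its weight. At most one completed interval ends after $\tau_{M+1}$, and its weight is at most $M$. ∎

### 4.2 Concealing the Gaps

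**Theorem 9.** *Even with a known timetable and revoking, every randomized algorithm for weighted interval selection in the real-time ROM has ratio $\Omega(\log\log n)$.*

*Proof.* Let $N=8^K$ and $Q=2KMN$. The instance $\mathcal I$ consists of $KM$ intervals $[x,y)$ with integer endpoints $0\le x<y\le N$. Take the largest $K$ with $2Q^N\le n$, so that $K=\Omega(\log\log n)$.

Let $f(x)=1-4^{-x}$. For $x=0,\dots,N-1$, the timetable releases *batch $x$*, consisting of $Q^{x+1}$ jobs, at time $f(x)$. We enlarge the last batch so that there are exactly $n$ jobs. This timetable does not depend on $\mathcal I$.

Profiles are drawn independently from a distribution that does depend on $\mathcal I$. Each interval $[x,y)$ of weight $w$ contributes the profile $(f(y)-f(x),0,w)$ with probability $Q^{-(x+1)}$. The remaining probability goes to a dummy profile of weight zero. A copy of the profile of $[x,y)$ is *early*, *on time* or *late* according to whether it appears before, in or after batch $x$.

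Every interval has an on-time copy with probability at least $1-1/e>1/2$. Since $f$ is increasing, on-time copies of distinct matching intervals are disjoint. Hence $\mathbb E[\mathrm{Opt}]\ge KM/2$.

Now fix an algorithm. At most $2Q^x$ jobs precede batch $x$, so an early copy exists with probability at most $2KM/Q=1/N$. The algorithm completes at most one job per batch, and so gains at most $NM$. Replacing all early copies by dummies therefore lowers its expected gain by at most $M$. Consider the modified input.

- A late copy of $[x,y)$ starts in $[1-4^{-x}/4,\,1)$ and has length at least $\frac34 4^{-x}$, so it contains the time $1$. At most one late copy is completed, and it has weight at most $M$.
- The distribution of batch $x$ now depends only on the intervals of $\mathcal I$ that start by time $x$. A real-time algorithm for $\mathcal I$ can therefore generate batch $x$ at time $x$ and simulate the given algorithm. It runs an interval whenever the simulated algorithm runs an on-time copy of it. By Lemma 8, completed on-time copies have expected weight at most $4M$.

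Thus $\mathbb E[\mathrm{Alg}]\le6M$, and Lemma 2 gives a ratio of at least $K/12$. ∎

## 5 Interval Selection with a Hidden Timetable

### 5.1 With Revoking

The upper bound below is a standard use of classify and randomly select [18], and it holds for every order. The lower bound shows that random order improves it by at most a constant factor.

**Theorem 10.** *With a hidden timetable and revoking, the optimal randomized ratio for weighted interval selection in the real-time ROM is $\Theta(\log n)$.*

*Proof.* For the lower bound, take the largest $K$ with $KM\le n$. Divide the $n$ jobs among the random times $\tau_1,\dots,\tau_M$ of Section 4.1 in a fixed way, with at least $K$ jobs at each. Draw their types independently and uniformly. Each matching interval is present with probability at least $1/2$, so Lemmas 2 and 8 give a ratio of at least $K/8$.

For the upper bound, let $L=\lceil\log n\rceil+2$. Call a class *live* if it lies in $(\kappa-L,\kappa]$, where $\kappa$ is the largest class seen so far. Choose a uniform residue modulo $L$ and serve only the live class with that residue, revoking the running job when this class changes. Within the class, accept a job if the machine is free or the job ends before the running one. This rule completes the maximum number of jobs of the class [11].

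A class that is live at the end has been live ever since its first job arrived. All other classes together weigh at most $w_{\max}/2\le\mathrm{Opt}/2$. Weights within a class differ by a factor below 2, so the ratio is at most $4L$. ∎

### 5.2 Without Revoking

Without revoking, the algorithm must also guess how short a job has to be before it is worth accepting. There are $\Theta(\log n)$ relevant weight classes, and each has $\Theta(\log n)$ scales of rank by length. This suggests a ratio of $\log^2 n$. The true ratio is smaller by a factor of $\Theta(\log\log n)$, because one can exploit short jobs that arrive unusually soon.

**Theorem 11.** *With a hidden timetable and no revoking, the optimal randomized ratio for weighted interval selection in the real-time ROM is $\Theta(\log^2 n/\log\log n)$.*

*Proof.* The upper bound is proved in Appendix A and the lower bound in Appendix B. ∎

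**Remark 12** (adversarial order). With revoking, the upper bound of Theorem 10 still applies. For a lower bound with a known timetable, release one job of each type at every integer in $[0,8^K)$, set their weights to zero except at $\tau_1,\dots,\tau_M$, and apply Lemma 8.

Without revoking, accepting a uniformly random index is $n$-competitive. For the usual matching lower bound, let $r_t=t$ and $p_t=n$. Let $w_t=2^t$ up to a random index $T\le n$ and zero afterwards, where $\Pr[T\ge t]=2^{1-t}$. Then $\mathbb E[\mathrm{Opt}]\ge n$ and $\mathbb E[\mathrm{Alg}]\le2$.

## 6 Conclusions

We determined, up to constant factors, the value of the timetable for weighted interval selection in the real-time ROM. With a known timetable the answer extends to weighted throughput, and revoking improves it by at most a constant factor.

Three questions remain open. Can a deterministic algorithm achieve $O(\log\log n)$ by extracting its randomness from the order, as in [7]? What is the optimal ratio for jobs with slack when the timetable is hidden? Which known timetables, besides the periodic ones, admit a constant ratio?

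## Appendix A. The Upper Bound of Theorem 11

### A.1 Definitions and Notation

Let $\beta=\lceil\log n\rceil$, $L=\beta+2$, $T_g=\beta^g$ and $N_g=n/T_g$. Let $G$ be the largest integer with $N_G\ge8$. Then $G=O(\log n/\log\log n)$ and $N_G<8\beta$. We assume $\beta\ge2$ and $G\ge1$, since $\mathrm{Best}$ handles bounded $n$. We also assume $w_{\max}>0$ and condition on the tie-breaking keys.

Let $H_k$ be the set of profiles of weight at least $2^k$. The *$k$-rank* of a member of $H_k$ is its position when $H_k$ is listed from shortest to longest.

For an integer power of two $\lambda$, possibly below 1, the *$\lambda$-windows* are the intervals $[j\lambda,(j+1)\lambda)$ with $j\in\mathbb Z$. An index is *$(g,\lambda)$-eligible* if it is one of the first $T_{g-1}$ indices greater than $T_g$ that are released in its $\lambda$-window. Eligibility depends only on the release times seen so far. Since windows are nested, an eligible index remains eligible when $\lambda$ decreases.

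### A.2 The Algorithm

> **Algorithm 3 (Filter).**
> 1. For $g=1,\dots,G$, let $\kappa_g$ be the largest class among the first $T_g$ jobs. After job $T_g$, open a *filter* $(k,g)$ for each integer $k\in(\kappa_g-L,\kappa_g]$. If all these jobs have weight zero, open none.
> 2. The *threshold* of the filter is the shortest member of $H_k$ among the first $T_g$ profiles. Its *width* $\lambda$ is the length of the threshold, rounded up to a power of two.
> 3. Job $t$ *passes* the filter if $t$ is $(g,\lambda)$-eligible and $X_t$ is a member of $H_k$ shorter than the threshold.
> 4. If a job passes at least one filter, propose it with probability $1/(64G)$. Accept a proposed job if the machine is free.

### A.3 Analysis

**Lemma 13.** *For every index $t$ and profile $a$, given $X_t=a$, the machine is busy when job $t$ is considered with probability at most $1/8$.*

*Proof.* Given $X_t=a$, the other profiles are in uniformly random order. Only filters with $T_g+1<t$ can pass a job earlier than $t$. Fix such a $g$ and an offset $0\le i<L$, and consider the filter $(k,g)$ with $k=\kappa_g-i$.

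The first $T_g$ profiles determine this filter. An earlier job that passes it and covers $r_t$ must be released in $(r_t-\lambda,r_t]$. This interval meets at most two windows, so it contains at most $2T_{g-1}$ eligible indices. Every index strictly between $T_g$ and $t$ has the same conditional probability $q$ of carrying a member of $H_k$ shorter than the threshold. Set $q=0$ if the filter is not opened.

To bound $\mathbb E[q]$, use index $T_g+1$ and condition on the *set* of the first $T_g+1$ profiles. Let $\kappa'$ be the largest class in this set. The event can occur only if $X_{T_g+1}$ is the only profile of class $\kappa'$ in the set, or is the shortest member of $H_{\kappa'-i}$ in the set. Thus $\mathbb E[q]\le2/(T_g+1)$.

Each pair $(g,i)$ therefore contributes at most $4/\beta$ earlier passing jobs that cover $r_t$, in expectation. The total is at most $4LG/\beta\le8G$, and each such job is proposed with probability $1/(64G)$. ∎

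Let $\kappa$ be the class of $w_{\max}$. Call $(k,g)$ *relevant* if $\kappa-L<k\le\kappa$, $1\le g\le G$ and $|H_k|>N_g$. For a relevant pair, let $\lambda_{k,g}$ be the length of the profile of $k$-rank $\lfloor N_g\rfloor$, rounded up to a power of two. Let $E_{k,g}$ be the number of $(g,\lambda_{k,g})$-eligible indices. Neither quantity depends on the order. Define
$$\Phi=\sum_{(k,g)\text{ relevant}}2^k E_{k,g}/T_g .$$

**Lemma 14.** $\Phi\le2^{14}G\,\mathbb E[\mathrm{Filter}]$.

*Proof.* The *targets* of a relevant pair $(k,g)$ are the profiles with $k$-rank in $(N_g/8,N_g/4]$. There are at least $\lfloor N_g/8\rfloor\ge N_g/16$ of them. Fix a target $a$ and a $(g,\lambda_{k,g})$-eligible index $t$, and condition on $X_t=a$.

The first $T_g$ profiles include one of $k$-rank at most $N_g/4$ with probability at most $T_g(N_g/4-1)/(n-1)\le1/4$. At least $N_g-2\ge3N_g/4$ profiles other than $a$ have $k$-rank at most $N_g$. The first $T_g$ profiles miss all of these with probability at most $e^{-3/4}<1/2$.

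So with probability at least $1/4$, the shortest member of $H_k$ among the first $T_g$ profiles exists and has $k$-rank in $(N_g/4,N_g]$. In that case $k\le\kappa_g\le\kappa<k+L$, so the filter $(k,g)$ is open. Its width is at most $\lambda_{k,g}$, and $a$ is shorter than its threshold, so job $t$ passes. By Lemma 13, job $t$ is accepted with conditional probability at least
$$\Big(\frac14-\frac18\Big)\frac1{64G}=\frac1{512G}.$$

Each index carries a target with probability at least $1/(16T_g)$. Hence the expected number of accepted targets of $(k,g)$ is at least $E_{k,g}/(2^{13}G\,T_g)$. Charge $2^k$ to each of them. A profile of weight $w$ is a target only when $2^k\le w$, and for at most one $g$ for each such $k$. It is therefore charged at most $2w$ in total. ∎

### A.4 Competitive Ratio

Jobs of class at most $\kappa-L$ have total weight at most $w_{\max}$. Fix $k\in(\kappa-L,\kappa]$. We count the jobs of class $k$ in the optimal schedule.

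At most $8\beta$ of them have $k$-rank at most $N_G$. Each of the others has $k$-rank in $(N_g,N_{g-1}]$ for some relevant $(k,g)$. Fix this $g$. A given index carries such a profile with probability at most $1/T_{g-1}$, so in expectation at most $\beta$ of them are among the first $T_g$ jobs.

These profiles are longer than $\lambda_{k,g}/2$, so a feasible schedule starts at most two of them in each $\lambda_{k,g}$-window. Let $n_J$ be the number of indices greater than $T_g$ released in window $J$. The expected number of these profiles that are scheduled at indices greater than $T_g$ is at most
$$\sum_J\min\Big(2,\frac{n_J}{T_{g-1}}\Big)\le\frac{2E_{k,g}}{T_{g-1}}=\frac{2\beta E_{k,g}}{T_g}.$$

A job of class $k$ weighs less than $2^{k+1}$, and $\sum_{k\le\kappa}2^{k+1}\le4w_{\max}$. Therefore
$$\mathbb E[\mathrm{Opt}]\le(1+32\beta+4\beta G)\,w_{\max}+4\beta\,\Phi .$$
By Fact 1 and Lemma 14, mixing $\mathrm{Best}$ and $\mathrm{Filter}$ gives ratio $O(\beta G)=O(\log^2n/\log\log n)$. ∎

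## Appendix B. The Lower Bound of Theorem 11

### B.1 The Construction

Let $A$ be the largest integer with $A^{8A+8}\le n$. Then $A=\Theta(\log n/\log\log n)$, and we may assume $A\ge2$. Set
$$D=A^2,\qquad R=A^4,\qquad h=\lfloor\log A\rfloor,\qquad\Gamma=3R^{2D}.$$
There are $D$ *levels*. Level $d=(a-1)A+b$, where $1\le a,b\le A$, lies in *row* $a$ and *column* $b$. Let $W_d=R^{1-a}$.

**Profiles.** For each level $d$ and each $1\le i\le h$, type $(d,i)$ has length $p_{d,i}=\Gamma^{(D-d)h+i}$ and weight $2^iW_d\le AW_d$. Its probability is $R^{-b}$, where $b$ is the column of $d$. These probabilities sum to at most $2Ah/R<1$, and the remainder goes to a dummy of weight zero. Profiles are drawn independently of each other and of the timetable. Thus types at deeper levels are shorter, and are either much rarer or much lighter.

**A random forest.** Level 1 consists of one family of $R$ roots. Independently, each node at level $d<D$ is *fertile* with probability $1/R$. A fertile node has a family of $RW_d/W_{d+1}\in\{R,R^2\}$ children at level $d+1$. Other nodes have no children. Every node $v$ also receives an independent label $I_v$, with $\Pr[I_v=i]=2^{-i-1}$ for $1\le i\le h$ and $I_v=0$ otherwise.

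Give each node at level $d$ the *mass* $W_d$, and let $Y_d$ be the total mass at that level. For $d<D$, the expected total mass of a node's children equals its own mass. Hence $\mathbb E[Y_d]=R$ for every $d$.

**The timetable.** Traverse the forest depth first. On entering a node $v$ at level $d$ and column $b$:

1. Release a batch of $R^b$ jobs at the current time $t_v$, and advance the clock by 1.
2. Visit the children of $v$.
3. If $I_v=i>0$, advance the clock by $p_{d,i}$.

There are at most $R^{2D}$ nodes. By the choice of $\Gamma$, all advances smaller than $p_{d,i}$ together total less than $p_{d,i}$. This gives the following property.

> $(*)$ A job of type $(d,i)$ started at $t_v$ is still running at a later time $t_u$, unless a single advance of at least $p_{d,i}$ occurs between the two.

The number of jobs is random for now. We make it exactly $n$ in Section B.3.

### B.2 Analysis

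**Lemma 15.** *Every algorithm without revoking that is not told the future release times gains expected weight at most $6R$.*

*Proof.* At most one job is accepted at each node. Consider an accepted job of type $(d',i)$ at a node $v$ of level $d$. There are four cases, and we use $DA^2=R$ throughout.

**Case 1: $d'>d$.** If $d'$ lies in a later row, the job weighs at most $AW_d/R$. Deeper types in the same row appear at most $2h/R$ times in the batch in expectation, and each weighs at most $AW_d$. The expected gain at $v$ is therefore at most $(2h+1)AW_d/R\le2A^2W_d/R$. Over all nodes, it is at most $2DA^2=2R$.

**Case 2: $d'<d$.** Charge the job to the ancestor $u$ of $v$ at level $d'$, which is fertile. By $(*)$, the job is still running at every later descendant of $u$. So $u$ is charged at most once, and by at most $AW_{d'}$. Fertile nodes have expected total mass at most 1 on each level. The expected gain is thus at most $DA\le R$.

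**Case 3: $d'=d$, and $v$ is among the last $A$ nodes of its family.** Such nodes form at most an $A/R$ fraction of each level, and each yields at most $AW_d$. The expected gain is at most $DA^2=R$.

**Case 4: $d'=d$, and $v$ has at least $A$ later siblings.** Say that a job *covers* a node $u$ if it is running at $t_u$. Let $v_0=v$, and let $v_1,v_2,\dots$ be the later siblings in order. Fix $0\le s<2^i$, noting that $2^i\le A$. If $I_{v_0},\dots,I_{v_{s-1}}$ are all less than $i$, then by $(*)$ the job covers the entire subtree of $v_s$. This event has probability at least $1-s2^{-i}$.

The labels and subtree shapes of $v_0,v_1,\dots$ are independent of one another and of the history up to the decision at $t_v$. Each of these subtrees has expected level-$D$ mass $W_d$. Given the history, the expected level-$D$ mass covered by the job is therefore at least
$$W_d\sum_{s=0}^{2^i-1}(1-s2^{-i})\ge2^{i-1}W_d,$$
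which is half of the job's weight. Accepted jobs cover disjoint sets of nodes. Hence the expected gain in this case is at most $2\,\mathbb E[Y_D]=2R$.

Adding the four cases proves the lemma. ∎

### B.3 Competitive Ratio

Keep only the first $n$ jobs. If there are fewer, release the missing jobs in one extra batch after the traversal. Since $n$ is fixed in advance, it reveals nothing about the forest. The extra batch yields at most $A\le R$, so Lemma 15 gives $\mathbb E[\mathrm{Alg}]\le7R$.

We next bound the effect of truncation on the optimum. Let $Y=\sum_dY_d$. The traversal releases at most $R^{2A-1}Y$ jobs. Since $n\ge R^{2A+2}$, nothing is cut off when $Y\le4R^2$. Moreover,
$$\mathrm{Var}(Y_{d+1}\mid Y_d)\le\frac{Y_d}{W_d}\cdot\frac{(RW_d)^2}{R}\le RY_d .$$
It follows that $\mathbb E[Y_d^2]\le dR^2$, and hence $\mathbb E[Y^2]\le D^3R^2=DR^3$. Therefore
$$\mathbb E\big[Y\,\mathbf 1_{Y>4R^2}\big]\le\frac{\mathbb E[Y^2]}{4R^2}\le\frac{DR}{4}.$$
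Let $U\le Y$ be the total mass of the childless nodes. Since $\mathbb E[U]\ge DR/2$, we obtain $\mathbb E[U\,\mathbf 1_{Y\le4R^2}]\ge DR/4$.

Condition on a shape of the forest with $Y\le4R^2$. At each childless node $v$ of level $d$ with $I_v=i>0$, select a job of type $(d,i)$ if the batch contains one. The batch does so with probability at least $1/2$. The selected job ends before the next batch, so the selected jobs are disjoint. The expected weight selected at $v$ is at least
$$\sum_{i=1}^h2^{-i-1}\cdot\frac12\cdot2^iW_d=\frac{hW_d}{4}.$$

Thus $\mathbb E[\mathrm{Opt}]\ge hDR/16$. By Lemma 2, every randomized algorithm has ratio at least $hA^2/112=\Omega(\log^2n/\log\log n)$. ∎
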